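# A Fixed Learning Schedule for the Minimum Spanning Circle Network: Superpolynomial Convergence at Preset Times in the Plane, and a Lower Bound in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta and Parui showed that a weight vector repeatedly moved toward the farthest point of a finite planar set converges to the center of the minimum spanning circle, if the learning rates decrease to zero and have infinite sum. We construct one explicit, non-monotone sequence of rates that is independent of the input. For every finite planar set, in exact arithmetic, it gives the center with relative error at most ε at a preset time $(\log 1/\varepsilon)^{O(\log\log 1/\varepsilon)}$. The best earlier bound known to us that is uniform over all planar sets is $O(\varepsilon^{-2})$. For arbitrary rates in $[0,1]$ we also prove a planar error bound with the sharp constant $\sqrt2$. In dimension three or more, a run started at an input point needs $\Omega(\varepsilon^{-2})$ iterations in the worst case, even if its rates in $[0,1]$ are tuned to the input.

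*Keywords:* Minimum spanning circle; one-center; self-organization; learning rate; universal tree.

## 1. Introduction

The subject of this paper is the *minimum spanning circle* (MSC), the circle of least radius $r$ that contains $n$ given points. Its center $W^*$ is the best site for a facility that is judged by its most distant user.

The problem goes back to Sylvester [17], and it can be solved exactly in linear time [16] or expected linear time [18]. A much simpler method is the self-organizing network of Datta [5]. It stores one point $W(t)$ and moves it a fraction $\alpha(t)$ of the way toward the farthest input point. The main theorem of Datta and Parui [6] says that $W(t)\to W^*$ in the plane when $\alpha(t)$ decreases to $0$ and $\sum\alpha(t)=\infty$. It gives no error bound.

Error bounds for this iteration are known from other work. For $\alpha(t)=1/(t+1)$, Bădoiu and Clarkson [2] proved $\|W(t)-W^*\|\le r/\sqrt t$ in every dimension. For the same rates, Martinetz, Madany Mamlouk and Mota [15] obtained $Cr/t$, with $C$ depending on the input. Binder and Martinetz [3] showed that $C=\sqrt2$ works for planar inputs *all of whose points lie on the MSC*, and that no uniform $C$ exists in dimension three or more. Goodwin and Lewis [9] bound the objective error in geodesic spaces. Harks [11, 12] treats general rates for the related perceptron and Frank–Wolfe recursions, again with input-dependent constants.

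We show that in the plane a suitable choice of rates, made once for all inputs, gives an error below every power of $1/t$ at preset times (Theorem 1). The proof uses an extension of the Binder–Martinetz bound to all finite planar sets and all rates (Theorem 2), which also implies the theorem of [6]. Finally, we show that in higher dimensions no choice of rates improves the worst-case order $t^{-1/2}$ for runs started at an input point (Theorem 3).

Several ideas are borrowed. Recursive non-monotone steps are known to accelerate gradient descent on smooth convex functions, with polynomial gains [1, 10]. Our recursion adapts the universal trees used for parity games [4, 7, 14]. The rescaling and arc coordinates in the proof of Theorem 2 follow [3, 15], and points slightly off an equator already appear in the examples of [3].

Section 2 gives the algorithm and the planar theorems, and Section 3 proves them. Section 4 discusses the cost. Section 5 treats higher dimensions.

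## 2. The MSC Algorithm and Its Schedule

Let $S$ be a finite set of at least two points. Put $R(W)=\max_{P\in S}\|W-P\|$, so that $W^*$ minimizes $R$ and $r=R(W^*)$. The update is

$$W(t+1)=W(t)+\alpha(t)\,(P-W(t)),\tag{1}$$

where $P\in S$ is any point farthest from $W(t)$. All our results hold however ties are broken.

The schedule begins with $\alpha(0)=1$ and continues with *rounds* $h=1,2,\dots$. In round $h$, put $w_k=2^{k-h}/(4h)$ for $1\le k\le h$. *Block $k$* consists of the $k+1$ rates

$$\alpha_j=\frac{s_j+s_{j+1}}{1+s_j}\quad(0\le j\le k),\qquad (s_0,\dots,s_{k+1})=(0,w_1,\dots,w_k,0).\tag{2}$$

Define words in the letters $1,\dots,h$ by concatenation:

$$\begin{aligned}U(k,m)&=U(k,m-1)\;k\;U(k-1,m)\;k\;U(k,m-1),\\ Y(k,m)&=U(k,m)\;k\;Y(k-1,m).\end{aligned}\tag{3}$$

Here $U(0,m)$, $U(k,0)$ and $Y(0,m)$ are empty.

**The Scheduled Algorithm**

*Step 1.* Take any $W(0)$, apply (1) with rate $1$, and set $h=1$.

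*Step 2.* Read $Y(h,\lceil3\log_2h\rceil)$ from left to right. For each letter $k$, apply (1) with the successive rates of block $k$.

*Step 3.* Call the current time $T_h$ and output $W(T_h)$. Increase $h$ by one and return to Step 2.

**Theorem 1.** *This schedule satisfies $\alpha(t)\to0$, $\sum\alpha(t)=\infty$ and $T_h\le(2h+1)^{3\log_2h+4}$. There is an absolute constant $h_0$ such that, for every finite planar set $S$, every $W(0)$ and every $h\ge h_0$,*

$$\|W(T_h)-W^*\|\le 2^{-h}r.$$

**Theorem 2.** *Let $S$ be planar and let the rates $\alpha(t)\in[0,1]$ be arbitrary. Define*

$$M(0)=\|W(0)-W^*\|/r,\qquad M(t+1)=\max\{(1-\alpha(t))M(t),\ \alpha(t)\}.\tag{4}$$

*Then $\|W(t)-W^*\|\le\sqrt2\,rM(t)$ for all $t$. The constant $\sqrt2$ cannot be lowered.*

If $\alpha(t)\to0$ and $\sum\alpha(t)=\infty$, then $M(t)\to0$, which recovers the theorem of [6]. For $\alpha(t)=1/(t+1)$ we have $M(t)=1/t$ for $t\ge1$.

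The restriction to selected times in Theorem 1 is necessary. Consecutive iterates are at least $r\alpha(t)$ apart, so the errors have infinite sum whenever the rates do. Compare [12, Theorem 2].

## 3. Analysis and Convergence of the Algorithm

Normalize so that $W^*=0$ and $r=1$. The unit disc is then invariant under (1).

**Definition 1.** A *contact point* is a point of $S$ of norm $1$. A *direction at $W$* is a unit vector $u=(W-P)/R(W)$ with $P$ farthest from $W$.

Thus (1) reads $W\mapsto W-\ell u$, with step length $\ell=\alpha R(W)$. In the unit disc, $\alpha\le\ell\le2\alpha$.

The proof has four parts. We first prove Theorem 2. We then describe a valley of the function $R$, and show that a block swings across this valley and returns near it. Next we find, for each $S$, a short sequence of blocks that halves the error and tolerates the insertion of smaller blocks. Finally, we show that the word $Y$ accommodates all such sequences.

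We use two standard results.

**Result 1** (see [8]). In any dimension, a ball containing $S$ is the smallest one if and only if its center is in the convex hull of the points of $S$ on its boundary.

**Result 2** (see [13]). The function $R$ is convex and 1-Lipschitz, and $R^2$ is strongly convex. The subdifferential of $R$ at $W$ is the convex hull of the directions at $W$. In particular, directions $u$ at $W$ and $u'$ at $W'$ satisfy

$$R(W')\ge R(W)+\langle u,W'-W\rangle,\qquad\langle u-u',W-W'\rangle\ge0.$$

If $P$ is farthest from $W$ and $Q$ is a contact point, then

$$\langle W,P\rangle\le\langle W,Q\rangle,\qquad 1-\langle W,Q\rangle\le R(W)\le1+\|W\|,\qquad R(W)^2\ge1+\|W\|^2.\tag{5}$$

The first inequality follows by expanding $\|W-P\|^2\ge\|W-Q\|^2$. For the last, use Result 1 to choose a contact point with $\langle W,Q\rangle\le0$.

### 3.1. *Arbitrary rates*

**Lemma 1.** *There is a convex set $K$, containing the unit disc and contained in the concentric disc of radius $\sqrt2$, with the following property. If $Z\in K$, $\|P\|\le1$ and $\langle Z,P\rangle\le\langle Z,Q\rangle$ for all contact points $Q$, then $Z+P\in K$.*

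**Proof.** The contact points cut the unit circle into arcs of length at most $\pi$. Give each arc coordinates in which its midpoint is $(0,-1)$ and its ends are $(\pm\cos\phi,-\sin\phi)$, with $0\le\phi<\pi/2$. For $Z=(x,y)$ the hypothesis gives

$$xP_x+yP_y\le-|x|\cos\phi-y\sin\phi.\tag{6}$$

Define $K$ by $\|Z\|\le\sqrt2$ together with the constraint $y\le1$ for each arc with $\phi<\pi/6$.

Such a constraint is clearly preserved unless $y>0$ and $P_y>0$. In that case (6) gives

$$0<y(P_y+\sin\phi)\le|x|(|P_x|-\cos\phi).$$

Hence $|P_x|>\cos\phi$, so $P_y<\sin\phi<1/2$. Also $y\le\sqrt2\tan(\phi/2)<1/2$. Thus $y+P_y<1$.

To bound the norm, assume $Z\ne0$ and take an arc containing $-Z/\|Z\|$. Then $y\ge0$ and $|x|\le\sqrt2\cos\phi$. By (6),

$$\|Z+P\|^2\le(|x|-\cos\phi)^2+(y-\sin\phi)^2.$$

The first term is at most $1$. So is the second, because either $y\le1$, or $\sin\phi\ge1/2$ and $y\le\sqrt2$. □

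**Proof of Theorem 2.** We show $W(t)\in M(t)K$ by induction. This is clear for $t=0$, and the step is trivial if $M(t+1)=0$. Otherwise $Z=(1-\alpha(t))W(t)/M(t+1)$ lies in $K$. By (5) and Lemma 1, so does $Z+P$. The point $W(t+1)/M(t+1)$ lies on the segment between them.

For sharpness take $S=\{(\pm1,0),(0,1)\}$, $W(0)=(0,-1)$ and $\alpha(t)=1/(t+1)$. Then $tW(t)=(\pm1,1)$ for all even $t\ge2$. □

### 3.2. *The valley*

By Result 1, two or three contact points have $0$ in their convex hull. Choose coordinates in which they are

$$A=(-1,0),\qquad B=(\cos\beta,-\sin\beta),\qquad C=(\cos\gamma,\sin\gamma),$$

where $BC$ is the shortest of the three arcs, or $B=C$ if there are two points. Then $0\le\beta,\gamma\le\pi/2$ and $\beta+\gamma\le2\pi/3$. The convex hull contains $(-1,0)$ and $(1/2,0)$, so (5) gives

$$R(x,y)\ge1+|x|/2.\tag{7}$$

The reflection $y\mapsto-y$ preserves this setting and exchanges $\beta$ and $\gamma$. We use reflected versions of the statements below freely.

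**Definition 2.** Let $\chi(y)$ be the unique minimizer of $x\mapsto R(x,y)$. The *valley* is the curve $V(y)=(\chi(y),y)$. Put $g(y)=R(V(y))-1$, and let $v(y)$ be the largest value of $|u_y|$ among the directions at $V(y)$. The *offset* of $W=(x,y)$ is $X=|x-\chi(y)|$.

The function $g$ is convex. By (5) and (7),

$$|\chi(y)|\le2g(y)\le2|y|.\tag{8}$$

We also need the elementary bounds

$$1-\cos\theta\le\sin^2\theta,\qquad(1-\cos\theta)\cot\theta\le\tfrac12\sin\theta\qquad(0<\theta\le\pi/2).\tag{9}$$

**Lemma 2.**

(a) *At $V(y)$ there is a direction with $u_x\ge0$ and one with $u_x\le0$. If $u$ is a direction at any $W$ and $u_x\ge0$ (respectively $\le0$), then the ray $W+\tau u$, $\tau\ge0$, lies weakly to the right (respectively left) of the valley.*

(b) *If $y>0$ and $X\sin\beta\le y/2$, then $R(W)\ge1+|x|$, and every point $P$ farthest from $W$ has $P_y\le0$.*

(c) *The function $\chi$ is 1-Lipschitz. In particular, $|\chi(y)|\le|y|$.*

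**Proof.** (a) The first assertion is the optimality condition for $\chi(y)$. By the triangle inequality, $u$ remains a direction along the ray. By Result 2, all directions at points strictly left of the valley have $u_x<0$, and all those strictly right of it have $u_x>0$.

(b) We find a contact point $Q$ with $\langle W,Q\rangle\le-|x|$. If $x\ge0$, take $A$. If $x<0$, take $B$, for which we need $|x|(1-\cos\beta)\le y\sin\beta$. This is trivial for $\beta=0$. Otherwise (a), applied to the direction $-B$ at $0$, gives $\chi(y)\ge-y\cot\beta$. So $|x|\le X+y\cot\beta$, and (9) gives the required inequality. Now (5) yields $R(W)\ge1+|x|$ and $yP_y\le-|x|-xP_x\le0$.

(c) Let $0<y<y'$ and $\Delta=V(y')-V(y)$. Take a direction $u$ at $V(y)$ with $u_x\Delta_x\ge0$. By (b), $u_y>0$. If $|\Delta_x|>\Delta_y$, then $\langle u,\Delta\rangle\ge\Delta_y$, and

$$R(V(y'))\ge\|R(V(y))u+\Delta\|>R(V(y))+\Delta_y\ge R(\chi(y),y').$$

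This contradicts the definition of $V(y')$. Reflection handles negative heights, and (8) gives continuity at $0$. □

**Lemma 3.** *Let $u$ be a direction at $W=(x,y)$, let $b$ be real, and put $z=y-b$.*

(a) *If $u_y>v(b)$, then $z\ge0$. If $u_y>2v(b)$, then also $Xu_y\le5z$.*

(b) *On $(0,\infty)$ the function $v$ is positive, nondecreasing and at least $\sin\beta$.*

(c) *For each $b>0$, one side of the valley has the following property. If $W$ is strictly on that side and $Xv(b)\le z/4$, then $|u_y|\ge v(b)/4$.*

**Proof.** (a) Suppose $u_x\ge0$; the other case is the mirror image. Take a direction $u'$ at $V(b)$ with $u'_x\ge0$. Since $|u'_y|<u_y$, we have $u'_x>u_x$. Result 2 gives

$$z\ge q\,(x-\chi(b)),\qquad q=\frac{u'_x-u_x}{u_y-u'_y}=\frac{u_y+u'_y}{u_x+u'_x}>0.$$

If $z<0$, the ray from $W$ reaches height $b$, and Lemma 2(a) gives $x-\chi(b)\ge zu_x/u_y$. Then $z(1-qu_x/u_y)\ge0$. This is impossible, because $u'_yu_x<u'_xu_y$ implies $qu_x/u_y<1$.

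So $z\ge0$, and Lemma 2 gives $x-\chi(b)\ge X-z$. If $u_y>2v(b)$, then $q\ge u_y/4$. Hence $X\le z+4z/u_y\le5z/u_y$.

(b) By Lemma 2(b), directions at valley points of positive height have $u_y>0$. Apply (a) to those directions and to the direction $-B$ at $0$.

(c) Take $u'$ at $V(b)$ with $u'_y=v=v(b)$. Suppose $u'_x\ge0$ and choose the right side; the other case is the mirror image. Lemma 2(a) gives $x-\chi(b)\le X+zu'_x/v$. We may assume $|u_y|\le v$, so that $0\le u_x-u'_x\le1-u'_x$. By Result 2 and (9),

$$(v-u_y)z\le(u_x-u'_x)(x-\chi(b))\le v^2X+vz/2\le3vz/4.$$

Since $z>0$, we get $u_y\ge v/4$. □

Now run block $k$ from a point $W_0$ of the unit disc, and put $w=w_k$. Write $W_j=(x_j,y_j)$, $0\le j\le k+1$, for the successive points and $X_j$ for their offsets. From (2),

$$\max\{s_{j+1},s_j/2\}\le\alpha_j\le\min\{3s_j+w_1,\ 3w/2\},\qquad\sum_j\alpha_j\le4w.\tag{10}$$

Put

$$e_j=2|y_{j+1}-y_j|+\alpha_j\,|R(W_j)-1-X_j|,\qquad E_j=\sum_{i<j}e_i.$$

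The next lemma says that, up to these errors, the offsets follow the amplitudes $s_j$ and the block reduces the initial offset.

**Lemma 4.** *We have $|X_j-s_j|\le X_0+E_j$ for all $j$. If $X_0\ge4w_1$, then*

$$X_{k+1}\le X_0-\min\{X_0/4,\,2w\}+E_{k+1}.$$

**Proof.** A step moves horizontally toward the valley by $\ell|u_x|$. This differs from $\ell$ by at most $\ell|u_y|=|y_{j+1}-y_j|$. The value of $\chi$ changes by at most the same amount. Therefore $|X_{j+1}-f_j(X_j)|\le e_j$, where

$$f_j(X)=|X-\alpha_j(1+X)|=|s_{j+1}-(1-\alpha_j)(X-s_j)|.$$

Each $f_j$ is 1-Lipschitz and sends $s_j$ to $s_{j+1}$. This proves the first assertion.

Write the orbit of $X_0$ under $f_0,f_1,\dots$ as $s_j+d_j$. Then $d_0=X_0$, the numbers $|d_j|$ are nonincreasing, and $X_{k+1}\le|d_{k+1}|+E_{k+1}$. Let $i\in\{1,\dots,k\}$ be largest with $s_i\le X_0/4$.

Suppose $j<i$ and $d_j\ge0$. If $(1-\alpha_j)d_j\le X_0/2$, then $|d_{j+1}|\le X_0/2$. Otherwise $0<d_{j+1}\le d_j-2s_{j+1}$. Consequently $|d_i|\le\max\{X_0/2,\ X_0-2s_i\}$. Finally, $2s_i\ge\min\{X_0/4,2w\}$. □

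### 3.3. *Halving the error*

**Definition 3.** A word *realizes* a sequence $k_1,\dots,k_N$ if it can be cut into $N$ consecutive nonempty pieces whose largest letters are $k_1,\dots,k_N$. The sequence *carries* a set $D$ to a set $D'$ if running the blocks of any word that realizes it, from any point of $D$, ends in $D'$.

Sequences that carry one set to the next can be concatenated.

Fix a sufficiently small absolute constant $\eta>0$. In this subsection, constants in $O(\cdot)$ are absolute and do not depend on $\eta$. Let $h\ge\eta^{-13}$ and $2^{-h}\le\delta\le1$, so that $w_1\le\eta^{13}\delta$. Put

$$\rho=\eta\delta,\qquad\mu=\eta^3\rho,\qquad\sigma=\eta^5\rho/h,\qquad\lambda=\eta^6.$$

All sets of points below are understood to be intersected with the unit disc.

**Lemma 5.** *For every planar $S$, some sequence of $O(h\eta^{-18})$ letters carries $\{\|W\|\le\delta\}$ to $\{\|W\|\le\delta/2\}$.*

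The proof rests on two propositions. The first brings the point close to a nearly level part of the valley.

**Proposition 1.** *Some sequence of $O(h\lambda^{-3})$ letters carries $\{\|W\|\le\delta\}$ to*

$$F=\{W:\ \|W\|\le2\delta,\ R(W)\le1+2\lambda\delta\}.$$

**Proof.** Let $k$ be the largest letter with $w_k\le\lambda^2\delta/12$. Then $w_k\ge\lambda^2\delta/(24h)$. Blocks up to $k$ have $\ell\le\lambda^2\delta/4$. While only these blocks are used, Theorem 2 keeps $\|W\|\le2\delta$.

Let $d$ be the distance from $W$ to $L=\{R\le1+\lambda\delta\}$, and let $d'$ be this distance after a step. Suppose $d\ge\lambda\delta/2$, and put $e=R(W)-1-\lambda\delta$. By convexity, $\frac{\lambda\delta}{\lambda\delta+e}W\in L$, so $d\le2e/\lambda$. The usual subgradient estimate gives

$$d'^2\le d^2-2\ell e+\ell^2\le d^2-\ell\lambda d/2\le(d-\lambda\ell/4)^2.$$

If $d<\lambda\delta/2$, then $d'\le\lambda\delta$. In both cases $d'\le\max\{d-\lambda\ell/4,\ \lambda\delta\}$.

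Initially $d\le\delta$, and block $k$ contains a step with $\ell\ge w_k$. Thus the sequence of $\lceil96h/\lambda^3\rceil$ letters $k$ forces $d\le\lambda\delta$, and hence $R\le1+2\lambda\delta$. □

The second proposition moves the point along the valley. Define

$$D(a,b)=\{W:\ y+X/8\le b+\rho,\quad -y+X/8\le a+\rho\}.$$

**Proposition 2.** *Let $a,b\in[-\rho/8,2\delta]$ be nonzero. Suppose that $a+b\ge\delta/40$ and*

$$\psi:=\delta+\max\{v(b),v(-a)\}\le\eta^4.$$

*Every block $k$ with $w_k\psi\le\mu$ maps $D(a,b)$ into itself. If $b>0$ and $v(b)\ge v(-a)$, the largest such block maps it into $D(a,b-\sigma)$.*

**Proof.** Put $w=w_k$, $z_j=y_j-b$ and $\Phi_j=z_j+X_j/8$, so that $\Phi_0\le\rho$. We prove

$$\Phi_{k+1}\le\rho-\eta^3w\rho.\tag{11}$$

Under the additional conditions $b>0$, $v(b)\ge v(-a)$ and $w\psi\ge\mu/2$, which force $w\ge\rho$, we prove

$$\Phi_{k+1}\le\rho-\eta^5\rho.\tag{12}$$

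These suffice. Inequality (11) and its reflection give invariance. The largest admissible block has $w=1/(4h)$ or $w\psi>\mu/2$, so (11) or (12) gives $\Phi_{k+1}\le\rho-\sigma$.

*Bounding the errors.* Call a step a *downward kick* if $u_y>2\psi$ and an *upward kick* if $u_y<-2\psi$. Its *size* is $|y_{j+1}-y_j|$. By Lemma 3(a), a downward kick requires $z_j\ge0$ and $X_ju_y\le5z_j$, and an upward kick requires $y_j\le-a$. By (10), all other steps together move $y$ by at most $16w\psi\le16\mu$. Let $\kappa_j$ be the total size of the kicks before step $j$, and put $\kappa=\kappa_{k+1}$.

One of $a,b$ is positive, so Lemma 3(b) gives $\min\{\sin\beta,\sin\gamma\}\le\psi$. Applying (5) with $A$ and with the corresponding one of $B,C$ gives $R\ge1+|x|-2\psi$. Hence $|R-1-X|\le2|y|+2\psi$. As long as the heights remain $O(\delta)$, it follows that

$$E_j\le2\kappa_j+O(w\psi).\tag{13}$$

Suppose the first kick is downward. Then $z_0\ge-16\mu$, so $X_0=O(\rho)$. Consider a downward kick $j$ not preceded by an upward one. We have $0\le z_j\le\rho-\kappa_j+16\mu$, so both $z_j$ and $\kappa_j$ are $O(\rho)$. Lemma 4 and (13) give $s_j\le X_j+O(\rho)$. The size of this kick is therefore at most

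$$2(3s_j+w_1)u_y\le6X_ju_y+O(\rho)=O(\rho).$$

Thus all these kicks have total size $O(\rho)$, and the height stays above $b-O(\rho)>-a$. No upward kick can follow.

By reflection, if the first kick is upward, then all kicks are upward, $X_0+\kappa=O(\rho)$, and the height stays within $O(\rho)$ of $-a$. Lemma 4 then gives $\Phi_{k+1}\le-(a+b)+O(\rho)<0$, which proves (11) and (12).

We may therefore assume that all kicks, if any, are downward. Then (13) holds throughout the block, and Lemma 4 gives

$$\Phi_{k+1}\le\Phi_0-\tfrac34\kappa-J+O(w\psi),\tag{14}$$

where $J=\min\{X_0/32,w/4\}$ if $X_0\ge4w_1$, and $J=0$ otherwise. Note that $w\psi\le\min\{\eta^3\rho,\eta^4w\}$.

*Case 1. $\Phi_0\le3\rho/4$ or $\kappa\ge\eta^2\rho$.* Here (14) gives $\Phi_{k+1}\le\rho-\eta^2\rho/2$, which suffices.

*Case 2. $X_0\ge\eta^2\rho$.* Here (14) gives $\Phi_{k+1}\le\rho-\min\{\eta^2\rho/64,\ w/8\}$, which also suffices.

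*Case 3. $\Phi_0>3\rho/4$, $\kappa<\eta^2\rho$ and $X_0<\eta^2\rho$.* The total vertical movement is $O(\eta^2\rho)$. So for all $j$,

$$z_j\ge\rho/2,\qquad y_j\ge\rho/4,\qquad|X_j-s_j|=O(\eta^2\rho).$$

Put $\bar v=v(b+\rho/4)$. We claim that for $1\le j<k$:

(∗) If $s_j\ge\rho/128$ and $s_{j+1}\bar v\le\rho/32$, then step $j$ or step $j+1$ changes $y$ by at least $s_{j+1}\bar v/8$.

Indeed, step $j$ has length at least $2s_j$ and changes the height by $O(\eta^2\rho)$. Hence $W_j$ and $W_{j+1}$ lie strictly on opposite sides of the valley. Both satisfy $X\bar v\le\rho/16$, and both are at least $\rho/4$ above height $b+\rho/4$. By Lemma 3(c), one of the two steps has $|u_y|\ge\bar v/4$. Both have length at least $s_{j+1}/2$, which proves (∗).

If $w\bar v>\rho/32$, some $j$ with $1\le j<k$ has $\rho/64<s_{j+1}\bar v\le\rho/32$. Then (∗) gives a vertical movement of at least $\rho/512$, a contradiction. Hence $w\bar v\le\rho/32$, and Lemma 3(b) gives

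$$X_j\sin\beta\le w\bar v+O(\eta^2\rho)\le y_j/2.$$

Lemma 2(b) therefore applies at every step. It gives $y_j-y_{j+1}\ge\alpha_jy_j$ and $|R(W_j)-1-X_j|\le2y_j$. Thus $e_j\le4(y_j-y_{j+1})$, and Lemma 4 yields

$$\Phi_{k+1}\le\Phi_0-\tfrac12(y_0-y_{k+1}).$$

Since $\alpha_{k-1}\ge w$, we have $y_0-y_{k+1}\ge w\rho/4$. This proves (11).

Under the additional conditions, (∗) applies with $j=k-1$ and gives $y_0-y_{k+1}\ge w\bar v/8$. Also $\bar v\ge v(b)=\psi-\delta$. So $\Phi$ decreases by at least

$$w(\rho+\bar v)/24\ge\eta w\psi/24\ge\eta^4\rho/48.$$

This proves (12). □

**Proof of Lemma 5.** First use Proposition 1 to reach $F$. On $F$, (5) gives $\|W\|^2\le6\lambda\delta$. This finishes the proof if $\delta\ge24\lambda$, so assume $\delta<24\lambda$.

Write $[-a^*,b^*]=\{y:|y|\le2\delta,\ g(y)\le2\lambda\delta\}$. Let $b$ be the least odd multiple of $\sigma/2$ that is at least $\max\{b^*-\rho/2,-\sigma/2\}$. Define $a$ from $a^*$ in the same way. Points of $F$ have $y\in[-a^*,b^*]$, and $X\le8\lambda\delta$ by (7) and (8). Thus $F\subset D(a,b)$.

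If $b>0$, then $b\le b^*-\rho/4$. Result 2 at $V(b)$, together with (8), gives

$$v(b)\rho/4\le g(b^*)-g(b)+|\chi(b^*)-\chi(b)|\le10\lambda\delta.$$

So $v(b)\le40\eta^5$. Likewise $v(-a)\le40\eta^5$ if $a>0$.

Suppose $a+b\ge\delta/20$. By Lemma 3(b), the maximum of $v$ on $[-a,b]\setminus\{0\}$ is attained at an end whose parameter, $a$ or $b$, is positive. In particular $\psi\le\eta^4$. Let $k$ be the largest letter with $w_k\psi\le\mu$, and reduce that parameter by $\sigma$.

This does not increase $\psi$, and the new pair still satisfies the hypotheses of Proposition 2. Hence all blocks up to $k$ preserve both the old and the new region, and block $k$ maps the old one into the new one. The one-term sequence $k$ therefore carries the old region to the new one.

After $O(\delta/\sigma)=O(h\eta^{-6})$ such reductions we have $a+b<\delta/20$ and $a,b\ge-\sigma/2$. Every point of the final region satisfies

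$$\|W\|\le X+2|y|\le6(a+b+2\rho)\le\delta/2.\qquad\square$$

### 3.4. *One word for all inputs*

The sequence in Lemma 5 depends on $S$, but not on the trajectory. The next lemma removes the need to know it.

**Lemma 6.** *Every sequence of fewer than $2^m$ letters from $\{1,\dots,k\}$ is realized by a contiguous subword of $U(k,m)$, and by a suffix of $Y(k,m)$. The length of $Y(k,m)$ is at most $k(2k+1)^m$.*

**Proof.** Use induction on $k+m$. The empty sequence is realized by the empty word, which covers $k=0$ and $m=0$.

Cut the sequence at its last letter $k$ in a position at most $2^{m-1}$, and at its first letter $k$ in a position greater than $2^{m-1}$. It takes the form $p'\,k\,p\,k\,p''$, where $p'k$ or $kp''$ may be absent. Here $p$ contains no $k$, and $p',p''$ have fewer than $2^{m-1}$ terms. Realize $p',p,p''$ in the three smaller words that make up $U(k,m)$. Each intervening stretch contains a displayed $k$ of (3) and no larger letter. It can thus serve as the piece for the corresponding $k$.

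For the suffix, use $Y(k-1,m)$ if the sequence contains no $k$. Otherwise write it as $p'kp$ with no $k$ in $p$. Realize $p'$ in $U(k,m)$ and $p$ by a suffix of $Y(k-1,m)$.

Finally, $|U(k,m)|=2\sum_{i=1}^k(|U(i,m-1)|+1)$. Induction gives $|U(k,m)|+1\le(2k+1)^m$, and the bound on $Y$ follows. □

**Proof of Theorem 1.** Round $h$ has all its rates below $1/h$ and at least one rate of $1/(4h)$ or more. So $\alpha(t)\to0$ and $\sum\alpha(t)=\infty$. With $m=\lceil3\log_2h\rceil$, Lemma 6 gives

$$T_h\le1+h^2(h+1)(2h+1)^m\le(2h+1)^{m+3}.$$

Concatenate the sequences of Lemma 5 for $\delta=1,\frac12,\dots,2^{1-h}$. The result carries the unit disc to the disc of radius $2^{-h}$. It has $O(h^2)$ terms, since $\eta$ is fixed. For $h$ beyond an absolute constant, this is fewer than $2^m$, so a suffix of $Y(h,m)$ realizes the sequence.

Since $\alpha(0)=1$, the point is in the unit disc when that suffix begins. Hence $\|W(T_h)\|\le2^{-h}$. □

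## 4. The Architecture and Computational Cost

The three-layer network of [6] can be used as it stands, with the top processor reading its rates from (2) and (3). These rates can be tabulated before any input is seen. The stopping rule does change: the network stops at a time $T_h$, because closeness of successive weight vectors now shows only that the current rate is small.

Taking $h=\max\{h_0,\lceil\log_2(1/\varepsilon)\rceil\}$ gives the center within $\varepsilon r$, and an enclosing circle of radius at most $(1+\varepsilon)r$. The number of network cycles is

$$(\log1/\varepsilon)^{O(\log\log1/\varepsilon)}\qquad(\varepsilon\to0),$$

independently of the number and arrangement of the planar points.

The analysis assumes exact arithmetic, and the constant $h_0$ that it provides is very large. At moderate accuracy, the useful guarantee is that of Theorem 2: $\lceil\sqrt2/\varepsilon\rceil$ cycles with the rates $1/(t+1)$.

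## 5. Higher Dimensions

The applications in [6] use the iteration in dimensions above two. There the worst-case order in [2] cannot be improved by any choice of rates.

**Theorem 3.** *In every dimension at least three and for every $T\ge1$, there is a set $S$ of twelve points with the following property. Every run of (1) with $W(0)\in S$ and rates in $[0,1]$, however chosen, satisfies*

$$\|W(t)-W^*\|\ge\frac{r}{6000\sqrt T}\qquad(0\le t\le T).$$

**Proof.** It suffices to work in $\mathbb R^3$. Put $\zeta=1/(52\sqrt T)$ and $q_j=(\cos\frac{j\pi}6,\sin\frac{j\pi}6)$, with indices modulo $12$. The set $S$ consists of the *low* points $(q_j,0)$ for $j=0,4,8$ and the *raised* points $(\sqrt{1-\zeta^2}\,q_j,\zeta)$ for the other $j$. By Result 1, $W^*=0$ and $r=1$. Every iterate $W=(Z,y)$ has $\|Z\|\le1$ and $0\le y\le\zeta$.

For $j=0,4,8$ let

$$\Gamma_j=\{Z:\langle Z,q_j-q_{j\pm1}\rangle\le0\text{ for both signs}\}.$$

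This is the sector of half-angle $15^\circ$ about $-q_j$. Let $\Gamma$ be the union of the three sectors, and put

$$G(Z)=10\operatorname{dist}(Z,\Gamma)-\|Z\|.$$

The function $G$ is positively homogeneous and 11-Lipschitz. We claim that

$$G(Z+\alpha q_j)\ge G(Z)+\alpha/4\qquad(Z\in\Gamma_j,\ \alpha\ge0).\tag{15}$$

By symmetry take $j=0$. At $\alpha=\frac32\|Z\|$,

$$\|Z+\alpha q_0\|^2\le(\tfrac{13}4-3\cos15^\circ)\|Z\|^2\le(\tfrac58\|Z\|)^2.$$

Convexity gives $\|Z+\alpha q_0\|\le\|Z\|-\alpha/4$ for $\alpha\le\frac32\|Z\|$, which proves (15) in that range. For larger $\alpha$, use $\Gamma\subset\{Z_1\le|Z_2|\}$, and $|Z_1|+|Z_2|\le\sqrt{3/2}\,\|Z\|$ on $\Gamma_0$. These give

$$\operatorname{dist}(Z+\alpha q_0,\Gamma)\ge\frac{\alpha-\sqrt{3/2}\,\|Z\|}{\sqrt2}\ge\frac\alpha8.$$

The norm increases by at most $\alpha$, so (15) follows.

Now put $\Psi=G(Z)+12y/\zeta$. We show that after a step of rate $\alpha$ the new value satisfies

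$$\Psi'\ge(1-\alpha)\Psi+\alpha/4-330\zeta^2.\tag{16}$$

*Case 1. A raised point is selected.* The Lipschitz bound gives $\Psi'\ge(1-\alpha)\Psi-11\alpha+12\alpha$.

*Case 2. A low point $(q_j,0)$ is selected.* Comparing it with its two raised neighbors gives $\langle Z,q_j-q_{j\pm1}\rangle\le2\zeta^2$. Since $15(1-\cos30^\circ)>2$, the point $\tilde Z=Z-15\zeta^2q_j$ lies in $\Gamma_j$. Apply (15) to $(1-\alpha)\tilde Z$. Replacing $\tilde Z$ by $Z$ changes each side by at most $165\zeta^2$, which proves (16).

At a raised point $\Psi\ge11$. At a low point $\Psi\ge1/4$, by (15) with $Z=0$ and $\alpha=1$. Induction gives $\Psi\ge1/4-330\zeta^2t\ge1/8$ at each time $t\le T$. On the other hand,

$$\Psi\le9\|Z\|+12y/\zeta\le13\|W\|/\zeta.$$

Hence $\|W(t)\|\ge\zeta/104\ge1/(6000\sqrt T)$. □

## 6. Conclusions

In the plane, the update (1) with one fixed schedule reaches relative accuracy ε at a preset time quasi-polynomial in $\log(1/\varepsilon)$, for all finite inputs. From dimension three on, the worst-case count for runs started at an input point is $\Theta(\varepsilon^{-2})$ with the best possible rates, by Theorem 3 and [2]. We do not know whether the planar count can be reduced to a polynomial in $\log(1/\varepsilon)$.
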